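# The cost of estimating propensity scores through a correctly specified Bayesian Network: sharp bounds on the asymptotic variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting by an estimated propensity score is usually at least as precise as weighting by the true one. This paper shows that the rule can fail when the score comes from a correctly specified Bayesian Network (BN) for the treatment and discrete covariates, and determines by how much. For a fixed graph and distribution, the asymptotic variance of the Horvitz–Thompson or Hájek estimator of the average treatment effect is at most 4/3 times its value under the true score. The constant cannot be lowered, even with two binary covariates, a binary outcome and zero average effect. When real-valued outcomes are allowed, the worst ratio for a given graph is either 1 or 4/3. For such outcomes, and scores within $\rho/2$ of $1/2$, the worst ratio over all graphs is $1+\kappa\rho+o(\rho)$, where $\kappa\approx1.818$ is defined by an elliptic integral. We also characterize the graphs for which the two estimators are always asymptotically equivalent, and those for which they always attain Hahn's bound.

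## 1 Introduction

In observational biomedical studies, treated and untreated patients differ before treatment begins. A common remedy is inverse probability weighting, based on the probability of treatment given the covariates (the propensity score, PS).

The PS has to be estimated, and for the Average Treatment Effect (ATE) this is regarded as harmless. If a correct model for treatment *given* covariates is fitted by maximum likelihood, the asymptotic variance is no larger than under the true PS. Standard errors that treat the weights as known are then conservative (cf. [2–5]).

Vicard et al. [1] propose to fit a BN to the *joint* distribution of treatment and covariates, and to obtain the PS from Bayes' rule. Their main argument is that the resulting PS estimator is efficient. They further state that the Horvitz–Thompson (HT) and Hájek (H) estimators are then asymptotically equivalent and attain Hahn's bound [6]. It is natural to expect at least the classical guarantee of doing no worse than the true PS.

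None of these three properties of the ATE estimators holds in general. Working with discrete covariates, a fixed distribution and a fixed correct graph, this paper has three objectives:

1. to find the best guarantee relative to the true PS, which is a variance factor of 4/3, and its consequences for testing;
2. to identify exactly the graphs for which each of the three properties holds;
3. to find the sharp first-order dependence of the worst factor on overlap near PS $=1/2$, for real-valued outcomes and uniformly over all graphs.

Section 2 sets out the notation and related work. Section 3 gives the factor 4/3 and an example showing that it is sharp. Sections 4 and 5 study the graph and the overlap. Proofs are in the Appendix.

## 2 Basic theory

### 2.1 Notation and assumptions

We observe $n$ i.i.d. copies of $(Y,T,X)$. Here $T\in\{0,1\}$ is the treatment, $X=(X_1,\dots,X_L)$ are the covariates, and $Y=Y_{(T)}$ for potential outcomes $Y_{(0)},Y_{(1)}$. Put
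$$p_k(x)=P(T=k\mid X=x),\quad \theta_k(x)=E[Y_{(k)}\mid X=x],\quad \theta_k=E[Y_{(k)}],\quad \Delta=\theta_1-\theta_0 .$$

- **A1. Discreteness.** Each covariate has finitely many values. The potential outcomes have finite variance.
- **A2. Unconfoundedness.** $T$ is independent of $(Y_{(0)},Y_{(1)})$ given $X$.
- **A3. Common support.** For some $\delta>0$, $\delta\le p_1(x)\le1-\delta$ whenever $P(X=x)>0$.

These are the assumptions of [1], except that outcomes there are binary. All our upper bounds cover binary outcomes, and each lower bound specifies which outcomes it uses. We write $\rho=1-2\delta$, $S=2T-1$ and $m=2p_1(X)-1$, so that $|m|\le\rho$.

The closest general results are those of Henmi and Eguchi [4] and Lok [5]. Lok proves the classical guarantee when the target does not depend on the parameters fitted in the first step. A BN also models the law of $X$, on which the ATE depends, so it lies outside that theorem. Reversals of the guarantee are known for the effect on the treated [7], and the comparison also changes when the dimension grows with $n$ [8]. Here the target is the ATE and the dimension is fixed. Efficiency under causal graphs that include the outcome is studied in [9]. We know of no earlier sharp bound on the loss caused by a joint fit.

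### 2.2 Bayesian Networks and their scores

Let $G$ be a directed acyclic graph on $(T,X)$, with nodes numbered in a topological order. Let $pa(l)$ be the parents of node $l$ and $fa(l)=pa(l)\cup\{l\}$ its family. As in [1], arcs describe association, so $T$ may have children.

- **A4. Correct specification.** The law $P$ of $(T,X)$ is $\prod_l\lambda_l$, where $\lambda_l$ is the conditional probability table of node $l$ given $pa(l)$.

Replacing each table by sample proportions gives the maximum likelihood fit $\hat P$, and $\hat p_k(x)=\hat P(T=k\mid X=x)$.

Inner products and norms are those of $L^2$. For a function $f$ of $(T,X)$ define
$$\Pi_lf=E[f\mid fa(l)]-E[f\mid pa(l)],\qquad \Pi=\sum_l\Pi_l,\qquad Kf=E[f\mid X].$$
By the local Markov property, $\Pi_lf$ has mean zero given all earlier nodes. Hence the $\Pi_l$ are mutually orthogonal projections, and $\Pi$ projects onto the score space $\mathcal T$ of the BN (cf. [9]).

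## 3 Theoretical results

### 3.1 Limiting distribution of the weighted estimators

With $\mathbb P_n$ denoting the sample mean, let
$$\hat\theta_k^{HT}=\mathbb P_n\Big[\frac{I_{(T=k)}Y}{\hat p_k}\Big],\qquad \hat\theta_k^{H}=\hat\theta_k^{HT}\Big/\mathbb P_n\Big[\frac{I_{(T=k)}}{\hat p_k}\Big],\qquad D_n=\hat\theta_1-\hat\theta_0 .$$
Statements apply to both versions unless one is named. Set $c_k=0$ for HT and $c_k=\theta_k$ for H, and define
$$r=\frac{S\{Y-\theta_T(X)\}}{p_T(X)},\qquad b=\theta_1(X)-\theta_0(X)-\Delta,$$
$$a=\{T-p_1(X)\}\,w(X),\qquad w(x)=\frac{\theta_1(x)-c_1}{p_1(x)}+\frac{\theta_0(x)-c_0}{p_0(x)} .$$
The variables $r,a,b$ are centred and mutually orthogonal. Hahn's bound is $\sigma^2_{\rm Hahn}=\|r\|^2+\|b\|^2$. With the true PS in place of $\hat p_k$, the asymptotic variance of $D_n$ is $\sigma^2_{\rm true}=\|r\|^2+\|a\|^2+\|b\|^2$.

The starting point is a two-step expansion of standard type [10].

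**Proposition 1.** *Under A1–A4, $D_n-\Delta=\mathbb P_n(r+a+b-\Pi a)+o_p(n^{-1/2})$. Hence $\sqrt n(D_n-\Delta)\to N(0,\sigma_G^2)$ in distribution, where*
$$\sigma_G^2=\|r\|^2+\|b+(I-\Pi)a\|^2=\sigma^2_{\rm true}-\|\Pi a\|^2-2\langle\Pi a,b\rangle. \tag{1}$$

The last term of (1) has no counterpart for conditional maximum likelihood. The same limit holds for a learned graph that equals $G$ with probability tending to one.

### 3.2 Comparison with the true propensity score

Let $e_1,e_2,\dots\in[0,1]$ be the eigenvalues of $(I-K)\Pi$ on $\mathcal A=\{f:Kf=0\}$, and put
$$\gamma(e)=\tfrac12\Big(\sqrt{4e-3e^2}-e\Big).$$
This function is concave, vanishes at 0 and 1, and has maximum $\gamma(1/3)=1/3$.

**Proposition 2.** *Under A1–A4,*
$$\sigma_G^2\le\{1+\max_j\gamma(e_j)\}\,\sigma^2_{\rm true}\le\tfrac43\,\sigma^2_{\rm true}.$$
*For every $G$ and $P$, the HT estimator attains the first inequality with some real-valued outcomes having $\Delta=0$ and $\sigma_{\rm true}>0$.*

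The eigenvalues measure the efficiency of the PS estimator. Suppose $a=(T-p_1)w$ is an eigenvector with eigenvalue $e>0$. The BN estimates the contrast $\sum_xP(x)w(x)p_1(x)$, with coefficients held fixed, with asymptotic variance $e\|a\|^2$. Since $a=(I-K)\Pi a/e$ is a conditional score, the information bound from the likelihood of $T$ given $X$ is $\|a\|^2$.

Thus, whenever the BN improves on that bound, it makes the HT estimator worse than true-PS weighting for some real-valued outcome. The loss is greatest at a threefold efficiency gain.

The next example shows that 4/3 is approached within the binary setting of [1]. Fix $0<\delta<1/2$ and $0<\varepsilon<1$, and take the graph $T\to Z\leftarrow W$.

- $T$ and $W$ are independent Bernoulli variables with means $\pi=(1+2\delta)/4$ and $\varepsilon$.
- Given $W=1$, $Z$ is Bernoulli$(1/2)$, and the PS is $1/2$ if $Z=1$ and $\delta$ if $Z=0$.
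- Given $W=0$, $Z$ is Bernoulli$(1/3)$ and independent of $T$.
- $Y_{(1)}=WZ$ and $Y_{(0)}=W(1-Z)$.

Both covariates can precede treatment: $Z$ may respond to an unrecorded intention to treat, which later determines $T$.

**Proposition 3.** *This law satisfies A1–A4 and $\Delta=0$. Moreover $\sigma^2_{\rm Hahn}=\varepsilon$, $\sigma_G^2=\varepsilon(2-\varepsilon)$, and*
$$\lim_{\varepsilon\to0}\frac{\sigma_G^2}{\sigma^2_{\rm true}}=\frac{4(1-\delta)}{3-2\delta}=1+\frac{\rho}{2+\rho}. \tag{2}$$
*This tends to $4/3$ as $\delta\to0$. For fixed $\delta$ and $\varepsilon$, the graph with the best BIC score is $G$ with probability tending to one.*

### 3.3 Testing for treatment effect

Consider the Wald test that treats the weights as known. Let $\hat\sigma^2$ be the sample variance of $S(Y-\hat c_T)/\hat p_T$, where $\hat c_k=0$ for HT and $\hat c_k=\hat\theta_k^H$ for H. For a multiplier $c>0$, reject $\Delta=0$ when $\sqrt n|D_n|>c\,z_{\alpha/2}\hat\sigma$.

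**Proposition 4.** *Over all graphs and laws satisfying A1–A4, $\Delta=0$ and $\sigma_{\rm true}>0$, the supremum of the limiting rejection probability is $2\Phi(-c\sqrt3\,z_{\alpha/2}/2)$. It is unchanged if outcomes are restricted to be binary.*

For the usual 5% test this supremum is 8.96%. The smallest multiplier that makes the test asymptotically valid at every such law is $2/\sqrt3$.

The test in Section 3.3 of [1] uses a different variance estimator, which converges to $\sigma^2_{\rm Hahn}$ when the outcome regressions are consistently estimated. In our example, its limiting rejection probability at the 5% level then approaches 16.6% as $\varepsilon\to0$.

## 4 The role of the graph

Let $C_1,\dots,C_d$ be the children of $T$ in topological order, and set $C_0=T$. Call $G$

- *nested* if $fa(C_{i-1})\subseteq pa(C_i)$ for $i=1,\dots,d$;
- *tight* if $fa(C_{i-1})=pa(C_i)$ for $i=1,\dots,d$.

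A graph in which $T$ has no children is tight. In any tight graph, the arcs leaving $T$ can be reversed one by one without changing the model [11]. Tightness is a form of the removability condition used to study collapsibility [12].

Let $\Lambda(G)$ be the supremum of $\sigma_G^2/\sigma^2_{\rm true}$ over laws satisfying A1–A4 with $\sigma_{\rm true}>0$. Real-valued outcomes, any numbers of levels and any $\delta>0$ are allowed. Let $\Lambda_{\rm bin}(G)$ be the same supremum for binary outcomes.

**Proposition 5.** *For every graph $G$, with laws ranging over A1–A4:*

*(a) If $G$ is tight, $\Lambda(G)=1$. Otherwise $\Lambda(G)=4/3$ and $\Lambda_{\rm bin}(G)\ge5/4$. If a child of $T$ has another parent not adjacent to $T$, then $\Lambda_{\rm bin}(G)=4/3$.*

*(b) $D_n^{HT}-D_n^H=o_p(n^{-1/2})$ for every law if and only if $G$ is nested. Otherwise the two asymptotic variances differ for some law with binary outcomes and $\Delta=0$.*

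*(c) $\sigma_G^2=\sigma^2_{\rm Hahn}$ for every law if and only if $G$ is tight and $T$ is adjacent to every covariate. Otherwise $\sigma_G^2/\sigma^2_{\rm Hahn}$ is unbounded over laws with binary outcomes and $\Delta=0$.*

Parts (b) and (c) give the conditions missing from Proposition 3 of [1] and from the efficiency remark after it. The naive Bayes graph $X_1\leftarrow T\to X_2$ fails all three conditions. The graph $T\to Z\leftarrow W$ is nested but not tight.

## 5 The role of common support

The example reaches 4/3 only as $\delta\to0$. We now ask what a network of arbitrary size can do when every PS is close to $1/2$.

Let $\Lambda_\rho$ be the supremum of $\sigma_G^2/\sigma^2_{\rm true}$ over all $L$, all graphs and all laws satisfying A1–A4 with $\delta=(1-\rho)/2$ and $\sigma_{\rm true}>0$. Real-valued outcomes are allowed. Define $\kappa$ by
$$\kappa^{-2}=\frac34\max_{0<y<1}\;y\left(\int_y^1\frac{dt}{\sqrt{1-t^3}}\right)^2. \tag{3}$$
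Numerically, $\kappa\approx1.818$.

**Proposition 6.** *Let $0<\rho<1$.*

*(a) $\Lambda_\rho\le1+\kappa\rho/(1-\rho)^3$.*

*(b) $\Lambda_\rho=1+\kappa\rho+o(\rho)$ as $\rho\to0$.*

*(c) If the supremum is restricted to graphs in which any two parents of a node are adjacent, it equals $1+\gamma(\max\{1-\rho^2,1/3\})$, which is at most $1+\rho^2$.*

*The lower bounds in (b) and (c) use real-valued outcomes with $\Delta=0$.*

So the loss vanishes as $\rho\to0$ uniformly in the number of covariates. It is quadratic in $\rho$ for the decomposable models in (c), and linear in general. For binary outcomes, (2) shows that the order is still linear, with a coefficient between $1/2$ and $\kappa$.

The networks that approach $\kappa$ contain many weak signals of the treatment, together with covariates that are functions of earlier ones. The proof uses Burkholder's special-function method (cf. [13]) for an operator of martingale paraproduct type [14].

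## 6 Conclusions

For discrete covariates, a fixed law and a fixed correct graph, the findings are as follows.

1. BN weights can be less precise than true weights. The best universal bound on the variance ratio is 4/3, also for binary outcomes.
2. The families of $T$ and of its children determine whether a loss is possible, whether HT and H always agree, and whether Hahn's bound is always attained.
3. Near PS $=1/2$, the worst relative loss over all networks and real-valued outcomes is asymptotic to $\kappa(1-2\delta)$.

For binary outcomes, we have not determined the exact first-order coefficient, nor $\Lambda_{\rm bin}(G)$ for every non-tight graph. Selection rules whose chosen graph stays random in the limit, as can happen with AIC, are not covered.

## Appendix

**Proof of Proposition 1.** With probability tending to one, $\hat P$ and $P$ have the same support. On it, $\hat P/P=1+\sum_l(\hat\lambda_l-\lambda_l)/\lambda_l+O_p(n^{-1})$. Writing $V_l$ for the variable at node $l$,
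$$\hat\lambda_l(v\mid u)-\lambda_l(v\mid u)=\frac{\mathbb P_n\big[I_{(pa(l)=u)}\{I_{(V_l=v)}-\lambda_l(v\mid u)\}\big]}{P(pa(l)=u)}+O_p(n^{-1}).$$
Substitution gives $E_{\hat P}f-Ef=\mathbb P_n\Pi f+O_p(n^{-1})$ for every $f(T,X)$. Taking $f=a$,
$$\sum_x\hat P(x)w(x)\{\hat p_1(x)-p_1(x)\}=\mathbb P_n\Pi a+O_p(n^{-1}).$$
Replacing $\hat P(x)$ by $P(x)$ changes this by $O_p(n^{-1})$.

Now expand $1/\hat p_k$ in each of the finitely many cells. For H, first write $\hat\theta_k^H-\theta_k$ as a ratio with numerator $\mathbb P_n[I_{(T=k)}(Y-\theta_k)/\hat p_k]$ and denominator tending to one. In both cases
$$D_n-\Delta=\mathbb P_n(r+a+b)-\sum_xP(x)w(x)\{\hat p_1(x)-p_1(x)\}+o_p(n^{-1/2}).$$
The expansion follows. Formula (1) holds because $r$ is orthogonal to every function of $(T,X)$. ∎

**Lemma 1.** *For every centred $g(T,X)$ there are real-valued outcomes with $\Delta=0$, $r=0$, $b=Kg$ and, for HT, $a=g-Kg$. If $E[g\mid T]=0$, the same holds for H.*

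*Proof.* Take $Y_{(1)}=p_1(X)g(1,X)$ and $Y_{(0)}=-p_0(X)g(0,X)$, and substitute. If $E[g\mid T]=0$, then $\theta_0=\theta_1=0$. ∎

**Proof of Proposition 2.** We use the classical decomposition of a pair of projections [15]. Let $(a_j)$ be an orthonormal eigenbasis of $\mathcal A$, and put $\tau_j=\sqrt{e_j(1-e_j)}$. Since
$$\langle K\Pi a_i,K\Pi a_j\rangle=\langle\Pi a_i,\Pi a_j\rangle-e_ie_j\langle a_i,a_j\rangle=\tau_j^2I_{(i=j)},$$
we can write
$$\Pi a_j=e_ja_j+\tau_jb_j. \tag{4}$$
The $b_j$ with $\tau_j>0$ are orthonormal centred functions of $X$; set the others to zero. With $\alpha_j=\langle a,a_j\rangle$ and $\beta_j=\langle b,b_j\rangle$, formula (1) becomes
$$\sigma_G^2-\sigma^2_{\rm true}=\sum_j(-e_j\alpha_j^2-2\tau_j\alpha_j\beta_j).$$
The largest eigenvalue of the $j$th quadratic form is the nonnegative root of
$$\gamma^2+e_j\gamma=\tau_j^2, \tag{5}$$
which is $\gamma(e_j)$. Since $\sum_j(\alpha_j^2+\beta_j^2)\le\sigma^2_{\rm true}$, the bound follows.

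If $\max_j\gamma(e_j)>0$, Lemma 1 realizes a maximizing combination of $a_j$ and $b_j$. Otherwise, centred nonconstant outcomes independent of $(T,X)$ give ratio one. ∎

**Proof of Proposition 3.** The two PS values for $W=1$ average to $\pi$, so the law is well defined. Also $\theta_0=\theta_1=\varepsilon/2$, $r=0$, $b=W(2Z-1)$ and $\|b\|^2=\varepsilon$.

The space $\mathcal T$ has dimension six. Its orthogonal complement among centred functions is spanned by $h=(T-\pi)(W-\varepsilon)$. Using $\pi=1/2-\rho/4$, we find for both estimators
$$\|h\|^2=\varepsilon(1-\varepsilon)\Big(\frac14-\frac{\rho^2}{16}\Big),\quad \langle a+b,h\rangle=\frac{\varepsilon(1-\varepsilon)}2,\quad \langle b,h\rangle=\frac{\varepsilon(1-\varepsilon)\rho}4 .$$
Therefore
$$\sigma_G^2=\|b\|^2+\frac{\langle a+b,h\rangle^2-\langle b,h\rangle^2}{\|h\|^2}=\varepsilon(2-\varepsilon).$$
For HT, $\sigma^2_{\rm true}=\varepsilon+\varepsilon/\{2(1-\delta)\}$. For H, it is $1-\varepsilon$ times this quantity plus $\varepsilon^2E[1/(4p_0p_1)]$. This proves (2).

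Of the six marginal or conditional independences between two of $T,W,Z$, only the marginal independence of $T$ and $W$ holds. So the only correct graphs are $G$ and the complete ones. Incorrect graphs lose order $n$ in log-likelihood. Complete graphs gain $O_p(1)$ and pay an extra penalty of order $\log n$. Hence BIC selects $G$. ∎

**Proof of Proposition 4.** We have $\hat\sigma^2\to\sigma^2_{\rm true}$ in probability. The rejection probability therefore tends to $2\Phi(-cz_{\alpha/2}\sigma_{\rm true}/\sigma_G)$, read as zero if $\sigma_G=0$. Apply Propositions 2 and 3. ∎

**Lemma 2.** *If $G$ is not tight, there are a child $Z$ of $T$ and another covariate $W$ such that either*

*(i) $W\to Z$ and $W$ is not adjacent to $T$, or*

*(ii) $W$ is adjacent to $T$ and not to $Z$.*

*Proof.* Suppose neither occurs. Every parent of $C_i$ other than $T$ is then adjacent to $T$, so it is a parent of $T$ or an earlier child. Conversely, every parent of $T$ and every earlier child is adjacent to $C_i$ and precedes it. Thus $pa(C_i)=fa(T)\cup\{C_1,\dots,C_{i-1}\}$, and $G$ is tight. ∎

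**Lemma 3.** *On the three-node graph in (ii), for each $0<t<1$, there is a law with real-valued outcomes, $|m|=t$, $\Delta=0$ and $\sigma_G^2/\sigma^2_{\rm true}=1+\gamma(1-t^2)$.*

*Proof.* Let $S,W,Z$ be fair signs, with $E[SW]=t$ and $Z$ independent of $(S,W)$. For $a=(S-tW)Z$ we have $\Pi a=(1-t^2)SZ$. So $a$ is an eigenvector with eigenvalue $1-t^2$. The extremal function in the proof of Proposition 2 is a combination of $a$ and $WZ$. It has mean zero given $T$, so Lemma 1 applies to both estimators. ∎

**Proof of Proposition 5.**

*(a)* Suppose $G$ is tight, and put $N=fa(C_d)\setminus\{T\}$. If $T\notin fa(l)$, then $\Pi_la=0$. The remaining terms telescope, giving $\Pi a=E[a\mid T,X_N]$.

All tables involving $T$ depend only on $(T,X_N)$, so $T$ is independent of $X$ given $X_N$. Consequently
$$\Pi a=(T-p_1)E[w\mid X_N]. \tag{6}$$
This is orthogonal to $b$, so $\sigma_G^2\le\sigma^2_{\rm true}$. Centred outcomes independent of $(T,X)$ give equality.

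Suppose $G$ is not tight. Choose $W,Z$ by Lemma 2, and make all other covariates independent fair coins. For functions of $(T,W,Z)$, the projection $\Pi$ is then that of the induced three-node graph. In case (i), Proposition 3 gives $\Lambda_{\rm bin}(G)=4/3$. In case (ii), Lemma 3 with $t^2=2/3$ gives $\Lambda(G)=4/3$.

For binary outcomes in case (ii), let $W,Z$ be Bernoulli$(\varepsilon)$, with $Z$ independent of $(T,W)$. Let the PS be $1/2$ for $W=1$ and $1-\varepsilon^2$ for $W=0$. Set $Y_{(1)}=WZ$ and $Y_{(0)}=0$.

For both estimators, $g=a+b=2TWZ+O(\varepsilon^2)$ uniformly, so $\sigma^2_{\rm true}\sim2\varepsilon^2$. From
$$\Pi(TWZ)=\varepsilon(TW-E[TW])+(Z-\varepsilon)\,T\,E[W\mid T=1]$$
we get $\|\Pi g\|^2=O(\varepsilon^3)$. On the other hand,
$$\|\Pi b\|^2\ge\|(Z-\varepsilon)E[W\mid T]\|^2\ge\varepsilon(1-\varepsilon)\frac{(\varepsilon/2)^2}{P(T=0)}\sim\frac{\varepsilon^2}2 .$$
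By (1), $\sigma_G^2-\sigma^2_{\rm true}=\|\Pi b\|^2-\|\Pi g\|^2$. Letting $\varepsilon\to0$ gives $\Lambda_{\rm bin}(G)\ge5/4$.

*(b)* Put $u_k=I_{(T=k)}/p_k(X)$. The influence function of $D_n^{HT}-D_n^H$ is
$$(I-\Pi)\{\theta_1(u_1-1)-\theta_0(u_0-1)\}. \tag{7}$$
Let $\mathcal F_l$ be generated by the first $l$ nodes. Before node $T$, $E[u_k\mid\mathcal F_l]=1$. From node $T$ onward, it equals $I_{(T=k)}$ divided by the probability of $T=k$ given the covariates among the first $l$ nodes. That probability is obtained by normalizing the product of the tables of those $C_i$ already reached.

The martingale $E[u_k\mid\mathcal F_l]$ therefore moves only at $C_0,\dots,C_d$. If $G$ is nested, its increment at $C_i$ is a function of $fa(C_i)$, and so belongs to $\mathcal T$. Then $u_k-1\in\mathcal T$, and (7) vanishes.

If $G$ is not nested, choose $W\in fa(C_{i-1})\setminus pa(C_i)$ and put $Z=C_i$. Then $W\neq T$, and $W$ precedes $Z$. Let all covariates be signs. Set $\zeta=W$ if $W$ is adjacent to $T$. Otherwise $i\ge2$ and $W$ is a parent of $C_{i-1}$; set $\zeta=WC_{i-1}$.

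Let $T$ be fair. Given $T=1$, let $X$ be uniform. Given $T=0$, let it have density $(1+\zeta/2)(1+Z/2)$ relative to the uniform law. This distribution factorizes over $G$.

The centred function $h=T\zeta Z$ satisfies $\Pi h=0$. Indeed, each node after $Z$ is independent of all the others. For each node up to $Z$, the family omits $W$ or $Z$, so $E[h\mid fa(l)]=0$. However, $\langle u_1,h\rangle=E[\zeta Z]=1/8$ and $\langle u_0,h\rangle=0$.

Take fair binary outcomes independent of $(T,X)$. Then (7) is nonzero. The H variance is $\|r\|^2$, and the HT variance exceeds it by the squared norm of (7).

*(c)* Under the stated condition, (6) gives $\Pi a=a$, so $\sigma_G^2=\sigma^2_{\rm Hahn}$.

Otherwise, either some $W$ is not adjacent to $T$, or case (ii) of Lemma 2 occurs. Put $\chi=W$ or $\chi=WZ$, respectively. Let $S$ and all covariates be independent fair signs. Then $\Pi S=S$. Also $\Pi(S\chi)=0$, because no variable in this product has all the others as parents.

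Take binary outcomes with $\theta_0(X)=\theta_1(X)=(1+t\chi)/2$, where $0<t<1$. Then $b=0$ and $(I-\Pi)a=tS\chi$, so $\sigma^2_{\rm Hahn}=1-t^2$ and $\sigma_G^2=1$. Let $t\to1$. ∎

**Lemma 4.** *The number $\kappa^{-2}$ is the largest value of $\omega(1)$ among positive even solutions of $\omega''=-2\omega^2$ on $[-1,1]$, and $\kappa\ge1$. If $(h_l)_{l=0}^N$ and $(M_l)_{l=0}^N$ are martingales for the same filtration of a finite probability space and $|M_l|\le1$, then*
$$\sum_{l=1}^NE\Big[\Big(\frac{2h_{l-1}+h_l}3\Big)^2(M_l-M_{l-1})^2\Big]\le\kappa^2E[h_N^2].$$

*Proof.* An even solution satisfies $\omega'^2=\frac43\{\omega(0)^3-\omega^3\}$. Integrating, $\omega(1)=y\,\omega(0)$ holds exactly when $\omega(0)=\frac34\big(\int_y^1(1-t^3)^{-1/2}dt\big)^2$. This gives (3). The integral is at most $2\sqrt{1-y}$, so $\kappa\ge1$.

Take the maximizing solution, which satisfies $\omega\ge\kappa^{-2}$, and put $U(h,x)=h^2/\omega(x)$. Its second derivative in direction $(\dot h,\dot x)$ is
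$$\frac2\omega\Big(\dot h-\frac{h\omega'}{\omega}\dot x\Big)^2+2h^2\dot x^2\ \ge\ 2h^2\dot x^2 .$$
Apply Taylor's formula along the segment from $(h_{l-1},M_{l-1})$ to $(h_l,M_l)$. The linear term has mean zero. The remainder is at least
$$(M_l-M_{l-1})^2\int_0^12(1-u)\{(1-u)h_{l-1}+uh_l\}^2du .$$
By Jensen's inequality, the integral is at least $\{(2h_{l-1}+h_l)/3\}^2$. Sum over $l$ and use $0\le U\le\kappa^2h^2$. ∎

Let $Ff(t,x)=f(1-t,x)$, and put $\Gamma=(1+\rho)/(1-\rho)$. By A3, this flip preserves the support, and $\|Ff\|^2\le\Gamma\|f\|^2$. The next lemma shows that it nearly preserves $\mathcal T$, whatever the size of the graph.

**Lemma 5.** *Let $A=\kappa\rho/(1-\rho)^3$. If $s\in\mathcal T$ and $\Pi h=0$, then $|\langle Fs,h\rangle|\le2A\|s\|\|h\|$.*

*Proof.* Put $\xi_l=F\lambda_l/\lambda_l-1$, a function of $fa(l)$. For any function $f$ of $fa(l)$, summing over node $l$ gives
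$$E[(1+\xi_l)Ff\mid\mathcal F_{l-1}]=F\,E[f\mid\mathcal F_{l-1}]. \tag{8}$$
Hence $\ell_l=\prod_{j\le l}(1+\xi_j)$ is a martingale. Its final value is $p_{1-T}(X)/p_T(X)$, so it stays in $[\Gamma^{-1},\Gamma]$. This interval has half-length $R=2\rho/(1-\rho^2)$. Mapping it affinely onto $[-1,1]$ gives a martingale $M_l$ with $|M_l-M_{l-1}|\ge|\xi_l|/(\Gamma R)$.

Let $h_l=E[h\mid\mathcal F_l]$ and $\bar h_l=E[h\mid pa(l)]$. The local Markov property gives $E[h_{l-1}\mid fa(l)]=\bar h_l$. Since $\Pi_lh=0$, also $E[h_l\mid fa(l)]=\bar h_l$. Lemma 4 and Jensen's inequality given $fa(l)$ now yield
$$\sum_lE[\xi_l^2\bar h_l^2]\le(\kappa\Gamma R)^2\|h\|^2 .$$
With $s_l=\Pi_ls$, the identity $E[h\mid fa(l)]=\bar h_l$ and (8) give
$$\langle Fs,h\rangle=\sum_lE[(Fs_l)\bar h_l]=-\sum_lE[(Fs_l)\,\xi_l\bar h_l].$$
By Cauchy–Schwarz, the absolute value is at most $\kappa\Gamma^{3/2}R\|s\|\|h\|$. Finally, $\Gamma^{3/2}R\le2\rho/(1-\rho)^3$. ∎

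For the lower bound we need a stopped random walk. Let $\eta=1/k$, and consider the grid $\eta\mathbb Z\cap[-1,1]$. Choose a grid point $x_0$ and odd functions $\varphi_1,\dots,\varphi_N$ on the grid, with $|\varphi_j|<1$. Given signs $W,Z_0,\dots,Z_N$, set $M_0=x_0Z_0$, $H_0=W$, and
$$J_j=H_{j-1}I_{(|M_{j-1}|<1)},\quad M_j=M_{j-1}+\eta Z_jI_{(J_j\ne0)},\quad H_j=H_{j-1}+J_j\varphi_j(M_{j-1})Z_j. \tag{9}$$
The $H_j$ never vanish, so the walk stops exactly when it reaches $\pm1$.

**Lemma 6.** *For every $0<C<\kappa$, these choices can be made so that, for independent fair signs, $\eta^2\sum_{j=1}^NE[J_j^2]\ge C^2E[H_N^2]$.*

*Proof.* Set $u_0\equiv C^2$ on the grid. As long as $u_i$ is everywhere positive, define $u_{i+1}(\pm1)=C^2$ and, at interior points,
$$u_{i+1}(x)=\frac{2u_i(x-\eta)u_i(x+\eta)}{u_i(x-\eta)+u_i(x+\eta)}-\eta^2 .$$
The functions $u_i$ are even, and nonincreasing in $i$.

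Suppose the recursion stops, with $u_N(x_0)\le0$. Set $\varphi_j(\pm1)=0$ and, elsewhere,
$$\varphi_j(x)=\frac{u_{N-j}(x-\eta)-u_{N-j}(x+\eta)}{u_{N-j}(x-\eta)+u_{N-j}(x+\eta)} .$$
Averaging over $Z_j$ gives
$$E[H_j^2u_{N-j}(M_j)]=E[H_{j-1}^2u_{N-j+1}(M_{j-1})]+\eta^2E[J_j^2].$$
Summing, $C^2E[H_N^2]=u_N(x_0)+\eta^2\sum_jE[J_j^2]$, as required.

It remains to show that the recursion stops for some even $k\ge4$. Suppose not. For each such $k$, the $u_i$ decrease to a nonnegative fixed point $u$. It is positive, since a zero would force a negative value at an interior neighbour. Then $\omega_k=1/u$ is even and satisfies
$$\omega_k(x+\eta)-2\omega_k(x)+\omega_k(x-\eta)=-2\eta^2Q(\omega_k(x)),\qquad Q(y)=\frac{y^2}{1+\eta^2y}.$$

Write $v=\omega_k(0)$. Concavity gives $\omega_k\le v$ everywhere, and $\omega_k\ge v/2$ on $[-1/2,1/2]$. On that interval, $\omega_k(x)+Q(v/2)x^2$ is therefore even and concave, so $v\ge Q(v/2)/4$. This means $v\le16+8\eta^2v$, and hence $v\le32$.

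The second difference quotients of $\omega_k$ are thus uniformly bounded. By evenness, so are the first. A subsequence of the linear interpolants converges uniformly to a positive even solution of $\omega''=-2\omega^2$ with $\omega(1)=C^{-2}>\kappa^{-2}$. This contradicts Lemma 4. ∎

**Proof of Proposition 6.**

*(a)* By Proposition 2, it suffices to show $\gamma(e)\le A$ for every eigenvalue $e\in(0,1)$. Dropping indices in (4), put
$$s=\Pi a=ea+\tau b,\qquad h=a-s=(1-e)a-\tau b .$$
Then $\Pi h=0$ and $\|s\|\|h\|=\tau$.

Write the unit vector $a$ as $(T-p_1)w$. Direct calculation gives $\langle Fa,a\rangle=-1$ and $KFa=-mw$. Since $E[(1-m^2)w^2]=4$, it follows that $|\langle Fa,b\rangle|\le2\beta$, where $\beta=\rho/\sqrt{1-\rho^2}\le A$. As $Fb=b$ and $\langle s,h\rangle=0$,
$$\langle Fs,h\rangle=e\langle Fa-a,h\rangle=-2\tau^2-e\tau\langle Fa,b\rangle .$$
Lemma 5 now gives $\tau\le A+e\beta$.

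If $\beta\ge1/3$, then $\gamma(e)\le1/3\le A$. Otherwise, by (5),
$$\gamma(e)^2+e\gamma(e)\le A^2+e(2A\beta+\beta^2)\le A^2+eA,$$
and again $\gamma(e)\le A$.

*(b)* Fix $0<C<\kappa$ and the construction of Lemma 6. Build a BN as follows.

- $T$ and $W$ are fair root nodes.
- $Z_0$ has parent $T$, with $E[Z_0\mid T]=tx_0S$.
- $J_j$ has parents $W,Z_0,\dots,Z_{j-1}$, and is given by (9).
- $Z_j$ has parents $T,J_j$, with $E[Z_j\mid T,J_j]=t\eta SI_{(J_j\ne0)}$.

We let $t\downarrow0$ with the graph fixed. The support does not depend on $t$, and $\Pi$ is smooth in $t$. Bayes' rule gives $m=tM_N+O(t^2)$. Since $|M_N|\le1$, A3 holds for a choice $t=\rho+O(\rho^2)$.

At $t=0$ we claim that $\Pi(SH_N)=0$. The components at $T$, $W$ and $Z_0$ vanish because $S$ and $W$ are independent fair signs and $H_N$ is odd in $W$. The components at the $J_j$ vanish because these nodes are functions of their parents. The component at $Z_j$ is
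$$SJ_jZ_j\,E[\varphi_j(M_{j-1})\mid J_j].$$
It vanishes because reversing all the signs $Z_i$ preserves $J_j$ and reverses $M_{j-1}$.

Set $a=(S-m)H_N$, so that $Ka=0$ and $\Pi a=O(t)$. Define
$$b_0=\eta\sum_{j=1}^NJ_jZ_j,\qquad s=\eta\sum_{j=1}^NJ_j(Z_j-t\eta S)\in\mathcal T .$$
With $E_0$ denoting expectation at $t=0$, put $H^2=E_0[H_N^2]$ and $B^2=E_0[b_0^2]=\eta^2\sum_jE_0[J_j^2]$. Lemma 6 says that $B\ge CH$. Using $\langle a,b_0\rangle=0$ and $E_0[H_NJ_j]=E_0[J_j^2]$,
$$\langle\Pi a,b_0\rangle=\langle a,s\rangle+O(t^2)=\langle a,s-b_0\rangle+O(t^2)=-tB^2+O(t^2).$$

Take $b=(H/B)b_0$. Reversing $W$ and all the $J_j$ preserves the law and reverses $a+b$, so $E[a+b\mid T]=0$. Lemma 1 realizes this pair for both estimators, with $\Delta=0$. By (1),
$$\frac{\sigma_G^2}{\sigma^2_{\rm true}}=1+\frac{2tHB+O(t^2)}{2H^2+O(t)}\ge1+C\rho+O(\rho^2).$$
Thus $\liminf_{\rho\to0}(\Lambda_\rho-1)/\rho\ge C$. Let $C\uparrow\kappa$ and use (a).

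*(c)* In such a graph, each nonempty parent set lies in the family of its last element. By induction, $\mathcal T$ together with the constants is the space of all sums of functions of families. This space is invariant under $F$.

Let $a$ be a unit eigenvector with $e>0$, and write $s=\Pi a=u(X)+Sv(X)$. Then $u=(s+Fs)/2$ lies in that space, so $\langle s,u\rangle=\langle a,u\rangle=0$. Since $Ks=u+mv$ is orthogonal to $u$,
$$e(1-e)=\|Ks\|^2\le E[m^2v^2]\le\frac{\rho^2}{1-\rho^2}E[(1-m^2)v^2]=\frac{\rho^2e^2}{1-\rho^2}.$$
The last equality uses $(S-m)v=(I-K)s=ea$. Hence $e\ge1-\rho^2$, and Proposition 2 gives the upper bound.

Lemma 3 with $t^2=\min\{\rho^2,2/3\}$ attains it. Finally, (5) gives $\gamma(e)\le1-e$, so the supremum is at most $1+\rho^2$. ∎
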